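# Conservation Laws for Deep Mixture-of-Experts Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservation law is a function of the weights that gradient flow leaves unchanged on every dataset. Complete lists of such laws exist for single Transformer blocks and, near generic weights, for deep Transformers without routing. We determine all conservation laws of a whole language model of arbitrary depth, trained by next-token prediction over a finite vocabulary. The model has trained embeddings, RMSNorm, causal grouped-query attention with rotary encoding and optional QK-normalization, and Top-$k$ mixtures of SwiGLU experts. A $\mathcal C^1$ function on its parameter space is conserved exactly when it is constant on the connected components of the level sets of an explicit list of linear and quadratic functions. We also determine the local laws near generic weights, which record unused experts and the groups of experts that are selected together. Normalized sigmoid gating has no router law, which corrects a recent claim.

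## 1. Introduction

Gradient flow retains part of its initialization whatever the data. The retained quantities, such as the balance between adjacent layers, underlie many analyses of convergence and implicit bias (Arora et al., 2018; Du et al., 2018). Symmetries of the architecture supply examples (Kunin et al., 2021). The harder problem is to prove that a list of examples is complete.

**Completeness for Single Blocks.** Marcotte et al. (2023) posed this problem and solved it for shallow linear and ReLU networks. Marcotte et al. (2025) treated one attention head, the cross-entropy layer, and those laws of a deep network that involve a single block. Tran et al. (2026) treated SwiGLU, multihead attention, rotary positional encoding (RoPE) and Mixture-of-Experts (MoE), each as an isolated block with real inputs. Their proofs compare poles of meromorphic functions. Normalization and composition destroy meromorphy, and they left both open.

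**Completeness at Depth.** The closest result is that of Yi and You (2026). They give complete lists near generic weights for deep Transformers with multihead attention and RMSNorm, using rank conditions for networks that are analytic in their weights. Nguyen and Montúfar (2026) relate symmetries to conservation laws, including those of grouped-query attention. Konda (2026) proves identifiability of LLaMA-style decoders up to a gauge group.

**Language Models.** Two obstacles remain. First, a language model reads tokens. Its inputs form a countable set, so one cannot differentiate or continue analytically in them. Second, Top-$k$ routing is discontinuous. A rank computed under one routing pattern says nothing about another, and the texts that reach a given expert need not probe all its weights. To our knowledge, no earlier classification covers a deep routed model or a language model trained on tokens.

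**Contribution.** We give the complete classification for a family that includes the LLaMA, Mixtral and Qwen3 architectures. The conserved quantities themselves come from familiar symmetries. Our contribution is the proof that there are no others.

1. Section 2 recalls the definition and two standard tools.
2. Section 3 reformulates the problem for token inputs and shows that a finite input set can create laws.
3. Section 4 states the global and local classifications.
4. Section 5 outlines the proofs, which are given in full in the appendices.

## 2. Previous Work on Conservation Laws

**Definition.** Consider a causal model with parameters $\theta\in\Theta=\mathbb R^D$ and vocabulary $[N]$. It maps a string $(w_1,\dots,w_t)$ to logits $z_t\in\mathbb R^N$. A text $w$ of any length has the loss
$$\ell_w(\theta)=-\sum_t\log\operatorname{softmax}_{w_{t+1}}(z_t).$$
Call an input string *regular at $\theta$* if the scores of each router are pairwise distinct at every position. A text is regular if its input is. Its loss is then analytic near $\theta$.

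Following Marcotte et al. (2023), a *conservation law* on an open set $\Omega\subset\Theta$ is a function $h\in\mathcal C^1(\Omega)$ such that
$$\langle\nabla h(\theta),\nabla\ell_w(\theta)\rangle=0\qquad\text{for all }\theta\in\Omega\text{ and all }w\text{ regular at }\theta.\tag{1}$$
Thus $h$ is constant along the gradient flow of every corpus, on any time interval without routing ties. The law is *global* if $\Omega=\Theta$, which is the setting of Tran et al. (2026).

**Laws from Symmetries.** If the flow of $\nabla\mu$ preserves every loss, then $\mu$ is a law (Kunin et al., 2021). Rescalings give quadratic laws and translations give linear ones.

**Brackets.** If two smooth vector fields annihilate a $\mathcal C^1$ function, so does their Lie bracket, because the function is invariant under both flows. This is the basis of the method of Marcotte et al. (2023).

## 3. Characterization of Conservation Laws for Token Inputs

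We write $\delta$ both for a vector in $\Theta$ and for differentiation along it. Call $\delta$ a *null direction at $\theta$* if
$$\delta(z_{t,a}-z_{t,b})=0$$
for all regular strings and all tokens $a,b$. Subtract (1) for two texts that differ only in their last token. This shows that $\nabla h(\theta)$ is a null direction for every law $h$. Conversely, a function whose gradient is everywhere null satisfies (1).

**Remark 3.1.** The subtraction also cancels any auxiliary loss that depends only on the input string, such as a load-balancing term. Adding such a term cannot create a law.

**A Toy Example.** The model $x\mapsto a\,\mathrm{SiLU}(bx)$ with real inputs has only constant laws (Tran et al., 2026). Now allow a single token, with a trained embedding $e$, so that the output is $f=a\,\mathrm{SiLU}(be)$. Every loss gradient is a multiple of $\nabla f\in\mathbb R^3$. By the flow-box theorem there are two independent laws near any point where $\nabla f\neq0$. Rescaling explains only one of them, $b^2-e^2$.

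A classification for real inputs therefore does not automatically apply to tokens. We must prove that text is rich enough to exclude such extra laws.

## 4. Conservation Laws Characterization for Language Models

### 4.1. The Architecture

Fix $\varepsilon>0$ and let $\nu(x)=x/\sqrt{\varepsilon+\|x\|^2/\dim x}$. On $\mathbb R^d$, this is an analytic diffeomorphism onto the open ball bounded by $\mathbb S=\{u:\|u\|^2=d\}$.

The states start at $x_t=e_{w_t}$, where $e_1,\dots,e_N$ are the rows of $E\in\mathbb R^{N\times d}$. Each of $L\ge1$ layers, with its own weights, performs
$$x_t\leftarrow x_t+\mathrm{Att}\big(\nu(x_1),\dots,\nu(x_t)\big),\qquad x_t\leftarrow x_t+\mathrm{MoE}\big(\nu(x_t)\big).$$
Every sublayer has its own trained gain $\Gamma=\operatorname{diag}(\gamma)$. The logits are $z_t=U\Gamma_{\rm out}\nu(x_t)$, where $\Gamma_{\rm out}$ is a further gain. The matrix $U$ is either a separate parameter (*untied*) or equal to $E$ (*tied*).

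**Attention.** There are $H$ heads of even dimension $d_h$, partitioned into groups. Head $i$ lies in group $g=g(i)$. The matrix $R$ rotates $d_h/2$ coordinate planes by distinct angles in $(0,\pi)$. With $Q_i,K_g,V_g\in\mathbb R^{d_h\times d}$ and $O_i\in\mathbb R^{d\times d_h}$, set
$$\mathrm{Att}(u_1,\dots,u_t)=\sum_{i=1}^H\sum_{s=0}^{t-1}\operatorname{softmax}_s\big(f_{i,s}(u_t,u_{t-s})\big)\,O_iV_g\Gamma u_{t-s},$$
$$f_{i,s}(u,v)=\langle R^s\mathbf q_i(u),\mathbf k_g(v)\rangle/\sqrt{d_h}.$$
In a *plain* layer, $\mathbf q_i(u)=Q_i\Gamma u$ and $\mathbf k_g(v)=K_g\Gamma v$. In a *QK-normalized* layer, $\mathbf q_i(u)=\Gamma_Q\nu(Q_i\Gamma u)$ and $\mathbf k_g(v)=\Gamma_K\nu(K_g\Gamma v)$. The trained gains $\Gamma_Q=\operatorname{diag}(\gamma_Q)$ and $\Gamma_K=\operatorname{diag}(\gamma_K)$ are shared by the heads.

**Mixture-of-Experts.** An expert is a map $\mathrm{Ex}(y)=A\big(\mathrm{SiLU}(By)\odot Cy\big)$ of any positive width. Given a router $W\in\mathbb R^{n\times d}$ with rows $W_j$, let $T=\text{Top-}k(W\Gamma u)$ and
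$$\mathrm{MoE}(u)=\mathrm{Ex}_0(\Gamma u)+\sum_{j\in T}\pi_j\,\mathrm{Ex}_j(\Gamma u),\qquad \pi_j=\frac{\psi(W_j\Gamma u)}{\sum_{j'\in T}\psi(W_{j'}\Gamma u)}.$$
Here $\psi=\exp$ for softmax gating, and $\psi$ is the logistic function $\sigma$ for normalized sigmoid gating. The shared expert $\mathrm{Ex}_0$ is optional. A layer may also consist of $\mathrm{Ex}_0$ alone.

Throughout we assume
$$d_h<d\le Hd_h,\qquad N\ge 2H(d_h+1)+3,\qquad 2\le k\le n\le d\ \text{ in routed layers}.\tag{2}$$
The bound on the vocabulary does not depend on the depth or on the number or width of the experts.

### 4.2. Global Conservation Laws

A superscript $(m)$ selects the two rows in the $m$-th rotary plane. Let $\mu$ be the following list, taken over all layers.

- **(I1)** For each group $g$, the entries on and above the diagonal of $V_gV_g^\top-\sum_{i\in g}O_i^\top O_i$.
- **(I2)** In a plain layer, $\|K_g^{(m)}\|_F^2-\sum_{i\in g}\|Q_i^{(m)}\|_F^2$ for each $g$ and $m$. In a QK-normalized layer, $\|\gamma_K^{(m)}\|^2-\|\gamma_Q^{(m)}\|^2$ for each $m$.
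- **(I3)** For each neuron $r$ of each expert, $\|A_{:,r}\|^2-\|C_{r,:}\|^2$.
- **(I4)** For each softmax router, the entries of $\sum_jW_j$.
- **(I5)** For each sublayer and each $r\in[d]$, the function $\gamma_r^2-\sum_Z\|Z_{:,r}\|^2$. Here $Z$ runs over all $Q_i,K_g,V_g$ in an attention sublayer, and over $W$ and all $B,C$ in an MoE sublayer.
- **(I6)** In the untied case only, the entries of $\sum_aU_{a,:}$ and the functions $\gamma_{{\rm out},r}^2-\|U_{:,r}\|^2$.

**Theorem 4.1 (Conservation laws for language models).** *A function $h\in\mathcal C^1(\Theta)$ is a conservation law if and only if it is constant on each connected component of each level set of $\mu$. The members of $\mu$ have linearly independent gradients on an open set of full measure.*

For example, Mixtral 8x7B (Jiang et al., 2024) has $L=H=32$, $d=4096$, $d_h=128$, $N=32000$, eight groups, and eight experts of width $14336$. It has exactly
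$$32\,(66048+512+114688+4096+8192)+8192=6{,}201{,}344$$
independent global laws.

**Remark 4.2 (Sigmoid gating).** Theorem 4.7 of Tran et al. (2026) states that normalized sigmoid gating has the same laws as softmax gating. The constraints given there are necessary but not sufficient. Adding $\eta\xi^\top$ to every row of $W$ gives, at an input $y$,
$$\frac{d}{d\eta}\Big|_{\eta=0}\log\frac{\pi_j}{\pi_{j'}}=\big(\sigma(W_{j'}y)-\sigma(W_jy)\big)\,\xi^\top y.$$
This is generically nonzero, so $\sum_jW_j$ is not conserved even for one block.

**Remark 4.3.** Connected components cannot be replaced by whole level sets. If $c$ is a function in (I5), then $\operatorname{sign}(\gamma_r)\max(c,0)^2$ is a global law that is not a function of $\mu$.

### 4.3. Local Conservation Laws

Let $\mathcal T(\theta)$ be the set of pairs $(l,T)$ such that some string regular at $\theta$ selects $T$ in layer $l$. A routed expert is *used* if it belongs to such a set, and shared experts are always used. The *co-selection graph* of a layer joins two used routed experts when one such set contains both.

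The *local list* at $\theta$ is obtained from $\mu$ by two changes.

- For each unused expert $j$, replace its functions (I3) by all entries of its matrices $A,B,C$ and of its router row $W_j$.
- For each softmax router, replace (I4) by the sums $\sum_{j\in\mathcal K}W_j$ over the connected components $\mathcal K$ of the co-selection graph.

**Theorem 4.4 (Local conservation laws).** *Every point of an open dense subset of $\Theta$ has a neighborhood on which the conservation laws are exactly the $\mathcal C^1$ functions of the local list.*

Unused weights play a similar role for ReLU networks (Yi and You, 2026). Theorem 4.4 shows that a single string reaching an expert removes every law of that expert's own weights beyond the listed ones.

**Corollary 4.5 (A finite corpus suffices locally).** *Near every point of an open dense subset of $\Theta$, the gradients of finitely many texts and their iterated brackets span the tangent spaces of the level sets of the local list. Hence every continuous function conserved by their flows is locally a function of that list. The weights reachable by training on these texts in succession have nonempty interior in the level set.*

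Appendix D proves all three statements.

## 5. Overview of the Proof Strategy

**From tokens to real inputs.** On long random texts the model converges to an averaged model that is analytic in the token frequencies. This uses the view of attention as a map on measures (Vuckovic et al., 2020; Sander et al., 2022). We freeze the routing and continue the averaged model to *negative* frequencies, where the first attention layer has poles. Near a pole, two different tokens can be sent to infinity in the same direction and in the same context. The later attention layers then treat them identically. Comparing the two shows that null directions preserve the distances between embeddings. Brackets then show that a law depends on $E$ only through $\sum_ae_a$, so the embeddings can serve as free real inputs (Appendix B).

**From depth to width.** Each sublayer adds a bounded vector to the state. When the embeddings tend to infinity, all sublayers see the same normalized input, and their composition becomes a sum. The exponentials in this sum are algebraically independent. This separates all heads and neurons across all layers at once (Appendix C).

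**From null directions to laws.** What remains of $\nabla h$ is a combination of the gradients of the list and of rotations inside the heads. One more bracket removes the rotations (Appendix D). The distinction between symmetric and skew generators is also central in Yi and You (2026).

## 6. Conclusion

For the language models considered here, depth, tokenization and sparse routing create no global conservation laws beyond those generated by (I1)–(I6). Routing creates local laws, and the unused experts and co-selection graphs describe them near generic weights.

The results concern Euclidean gradient flow and laws that hold for every corpus. As in Tran et al. (2026), inputs may have any length. Corollary 4.5 gives a finite corpus near each generic point, but we do not bound the length of its texts. A classification for a prescribed context window remains open, as does one for latent attention.

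## References

- Agrachev, A. and Sachkov, Y. *Control Theory from the Geometric Viewpoint.* Springer, 2004.
- Arora, S., Cohen, N. and Hazan, E. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- Ax, J. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
- Du, S., Hu, W. and Lee, J. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- Jiang, A. Q. et al. Mixtral of experts. arXiv:2401.04088, 2024.
- Konda, P. V. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.
- Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. and Tanaka, H. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
- Marcotte, S., Gribonval, R. and Peyré, G. Abide by the law and follow the flow: Conservation laws for gradient flows. NeurIPS, 2023.
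- Marcotte, S., Gribonval, R. and Peyré, G. Transformative or conservative? Conservation laws for ResNets and Transformers. ICML, 2025.
- Nguyen, K. and Montúfar, G. On parameter symmetries and conservation laws in gradient flow. arXiv:2609.34549, 2026.
- Sander, M., Ablin, P., Blondel, M. and Peyré, G. Sinkformers: Transformers with doubly stochastic attention. AISTATS, 2022.
- Tran, V.-H., Bui, V. K., Lai Ngoc, T., Nguyen, N., Dam, T. and Nguyen, T. M. Conservation laws for modern neural architectures. ICML, 2026. arXiv:2606.17816.
- Vuckovic, J., Baratin, A. and Tachet des Combes, R. A mathematical theory of attention. arXiv:2007.02876, 2020.
- Yi, J. and You, L. Lost in discretization: Which conservation laws survive gradient steps? arXiv:2612.47272, 2026.

---

## Appendix A. Auxiliary Results

We write $\bar U$ and $\bar E$ for $U$ and $E$ with the mean row subtracted. A *frozen* model is obtained by prescribing the set $T$ at each routed layer and position. On a fixed string it is analytic on all of $\Theta$. We write $\mathrm{MoE}_l^T$ for the MoE sublayer of layer $l$ with prescribed set $T$.

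**Lemma A.1 (Composition becomes a sum).** *Let $\Phi_1,\dots,\Phi_r$ be $(\mathbb R^d)^t$-valued $\mathcal C^1$ maps on a neighborhood of $\{\|u\|^2\le d\}^t\times\Lambda$, where $\Lambda$ is compact. Put $X_0=X\in(\mathbb R^d)^t$ and*
$$X_l=X_{l-1}+\Phi_l(\nu(X_{l-1}),\lambda),\qquad F(X,\lambda)=X_r-X,$$
*with $\nu$ applied to each of the $t$ vectors. Then $F$ is bounded. As all $t$ vectors of $X$ tend to infinity, uniformly in $\lambda\in\Lambda$,*
$$\partial_XF\to0,\qquad \partial_\lambda F-\sum_l\partial_\lambda\Phi_l(\nu(X),\lambda)\to0.$$

*Proof.* The $\Phi_l$ and their first derivatives are bounded, so each $X_l-X$ is bounded. Since $D\nu(x)=O(1/\|x\|)$, we get $\nu(X_l)-\nu(X)\to0$ and $\partial X_l/\partial X_{l-1}\to I$. Apply the chain rule. ∎

A *Nash function* is one that is analytic and semialgebraic. The scores $f_{i,s}$ and their derivatives $\delta f_{i,s}$ are Nash functions of the inputs. The next lemma is classical; see Ax (1971) for a stronger statement.

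**Lemma A.2 (Independence of exponentials).** *Let $g_1,\dots,g_r$ be Nash functions on $\mathbb S^t$ such that no nontrivial rational linear combination of them is constant. Then $\exp g_1,\dots,\exp g_r$ are algebraically independent over the field $\mathbb F$ of quotients of Nash functions.*

*Proof.* An algebraic relation gives an identity $\sum_\alpha P_\alpha\exp G_\alpha=0$, with nonzero $P_\alpha\in\mathbb F$ and Nash functions $G_\alpha$ whose differences are nonconstant. Take such an identity with the fewest terms and divide by one term. Differentiating along a polynomial vector field tangent to $\mathbb S^t$ gives a shorter identity, so each remaining term is constant. Hence $\exp G\in\mathbb F$ for a nonconstant Nash function $G$. Restricting to an algebraic arc parametrized by $G$ makes $\exp$ semialgebraic on an interval, which is false. ∎

In an identity that is rational in these exponentials over $\mathbb F$, we may therefore treat them as independent variables.

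**Lemma A.3 (Generic parameters).** *Almost every $\theta$ has the following properties, and we call such $\theta$ generic.*

1. *Every string is regular.*
2. *All gain entries, columns of $A$, and rows of $B,C$ are nonzero. The matrices $Q_i,K_g,V_g,O_i,W,\bar U,\bar E$ have full rank. In each rotary plane, the two entries of $\gamma_Q$ have different squares, and so do those of $\gamma_K$.*
3. *Lemma A.2 applies to the following functions of $(u,v_1,\dots,v_{d_h})\in\mathbb S^{d_h+1}$, taken over all layers, heads, neurons and router rows:*
$$f_{i,s}(u,v_s)-f_{i,0}(u,u)\quad(1\le s\le d_h),\qquad B_{r,:}\Gamma u,\qquad W_j\Gamma u.$$

We call the three kinds of exponentials *attention*, *neuron* and *router variables*.

*Proof.* A nonzero analytic function vanishes only on a null set. This gives property 2, since $N>d$.

For property 1, fix a string and freeze the routing. The difference of two router scores is analytic in $\theta$. It is not identically zero, as one sees by setting all $O_i$ and $A$ to zero. There are countably many strings and patterns.

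For property 3, fix a nontrivial rational combination. Its constancy is an analytic condition on $\theta$. Set all matrices $Q_i$ and rows $B_{r,:},W_j$ to zero except one that occurs in the combination. For general values of the other parameters, what remains is nonconstant. In the case of a head, this is because only the $s$-th term involves $v_s$. There are countably many combinations. ∎

If $y=\exp z$, then $\sigma(z)=y/(1+y)$ and
$$\mathrm{SiLU}(z)=z\sigma,\qquad \mathrm{SiLU}'(z)=\sigma+z\sigma(1-\sigma).\tag{3}$$
So the contribution of a neuron to $\delta\mathrm{MoE}^T_l$ vanishes when its neuron variable is set to zero.

## Appendix B. From Tokens to Real Inputs

**Proposition B.1.** *For almost every $\theta$, every null direction satisfies $\delta\|e_a-e_b\|^2=0$ for all tokens $a,b$.*

*Proof.* **Step 1: the averaged model.** Let $\mathbb T$ be the compact group generated by $R$, with its Haar probability measure. For each head put
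$$\kappa_i(u,v)=\int_{\mathbb T}\exp\big(\langle R'\mathbf q_i(u),\mathbf k_{g}(v)\rangle/\sqrt{d_h}\big)\,dR'.$$
Let $p\in\mathbb R^N$ have sum one. The *averaged model* keeps one state $x_c$ for each token $c$, starting at $e_c$. Its MoE sublayers and output map are unchanged. With $u_c=\nu(x_c)$, an attention sublayer adds $\sum_iO_i\mathbf n_{ci}/D_{ci}$ to $x_c$, where
$$D_{ci}=\sum_yp_y\kappa_i(u_c,u_y),\qquad \mathbf n_{ci}=\sum_yp_y\kappa_i(u_c,u_y)V_g\Gamma u_y.$$

As in Lemma A.3, for almost every $\theta$ this model has no routing ties at the uniform $p$. Fix such a generic $\theta$. The routing pattern $\tau=(T_l(c))_{l,c}$ is the same for all nearby probability vectors $p$.

Draw $w_1,w_2,\dots$ independently from such a $p$. Let $x_t(c)$ be the state at the last position of $(w_1,\dots,w_{t-1},c)$ in the true model. We claim that almost surely, after every sublayer,
$$x_t(c)\to x_c\quad\text{and}\quad\delta x_t(c)\to\delta x_c\qquad\text{for all }c.$$

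We argue by induction over sublayers. In an MoE sublayer the routing agrees with $\tau$ for large $t$, so the claim passes through.

In an attention sublayer, divide each softmax numerator and denominator by $t$. These quantities and their derivatives are averages over positions of continuous functions of the rotation, the states and the derivatives of the states. By induction we may replace the states and their derivatives by their limits. We obtain finitely many averages
$$t^{-1}\sum_{s<t}G(R^{t-s},w_s)$$
with $G$ continuous. By Hoeffding's inequality and the Borel–Cantelli lemma, each differs from its mean by $o(1)$ almost surely. The mean tends to $\sum_yp_y\int G(R',y)\,dR'$, because the powers of $R$ are equidistributed in $\mathbb T$. This proves the claim.

Let $\mathcal N_\tau(\theta)$ be the space of directions that annihilate all logit differences of the averaged model, frozen at $\tau$, for every probability vector $p$. By the claim and analyticity in $p$, every null direction belongs to $\mathcal N_\tau(\theta)$.

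**Step 2: changing the parameter.** Fix any pattern $\tau$ and tokens $a\ne b$. There are finitely many choices. It suffices to show that $\mathcal N_\tau(\theta)$ annihilates $\|e_a-e_b\|^2$ for almost every $\theta$.

The space $\mathcal N_\tau(\theta)$ is the common kernel of a family of covectors that are analytic on all of $\Theta$. Their rank attains its maximum $r$ almost everywhere. Suppose that the differential of $\|e_a-e_b\|^2$ lies in their span on a set of positive measure. Then all minors of order $r+1$ of the enlarged family vanish identically, so it lies in their span almost everywhere.

It is therefore enough to treat the generic points of one nonempty open set. The true routing on that set is irrelevant.

**Step 3: choosing the open set.** Call the tokens in $\mathcal B=[N]\setminus\{a,b\}$ the background, and let $p$ be supported on $\mathcal B$. From now on $D_{ci}$ and $\mathbf n_{ci}$ refer to the first layer and to $c\in\{a,b\}$. They are linear in $p$.

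We find a constant $C_0>1$ and an open set of parameters on which the following hold for
$$\mathcal P=\Big\{p\in\mathbb R^{\mathcal B}:\sum_yp_y=1,\ \|p\|_1<C_0\Big\}.$$

- **(a)** The forms $\sum_yp_y$, $D_{ci}$ and the entries of $\mathbf n_{ci}$ are linearly independent. Some $p_0\in\mathcal P$ has all $D_{ci}=0$ and all $\mathbf n_{ci}=0$.
- **(b)** On the closure of $\mathcal P$, the first-layer denominators of background tokens exceed $1/2$. So do all denominators of later layers, whatever the states.

Suppose first that the first layer is plain. Take $\Gamma=I$ and matrices $K_g,V_g$ with orthonormal rows. Choose $e_a,e_b,Q_i$ so that the $2H$ numbers $\|\mathbf q_i(u_c)\|$ are nonzero and distinct. Then $v\mapsto\kappa_i(u_c,v)$ is the Laplace transform of a measure on the sphere of radius $\|\mathbf q_i(u_c)\|/\sqrt{d_h}$. Its product with an affine function of $v$ is the transform of a distribution on the same sphere.

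These spheres are disjoint and miss the origin, and the Laplace transform is injective on compactly supported distributions. Hence the $2H(d_h+1)+1$ functions
$$1,\qquad\kappa_i(u_c,v),\qquad\kappa_i(u_c,v)\,(V_gv)_r$$
are linearly independent on the open ball. By (2), we can choose background vectors $u_y$ on which they remain independent. This gives the independence in (a).

If the first layer is QK-normalized, use $\eta Q_i$ and $\eta K_g$ with $\Gamma_Q=\Gamma_K=(\sqrt\varepsilon/\eta)I$. As $\eta\to0$ the queries and keys tend to the plain ones, so the independence holds for small $\eta$.

Now choose $p_0$, and then $C_0>\|p_0\|_1$. Multiply every background vector $u_y$ by a small $\eta'$ and divide $K_g,V_g$ by $\eta'$. The forms in (a) and the background keys are unchanged, while the background queries tend to zero. In later layers take $Q_i=0$. All kernels occurring in (b) are then uniformly close to $1$, so (b) holds. Both conditions are open.

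Fix a generic $\theta$ in this open set and a direction $\delta\in\mathcal N_\tau(\theta)$. Let $\mathcal P_+$ be the convex subset of $\mathcal P$ where all $D_{ci}>0$. It contains the probability simplex on $\mathcal B$, and the frozen averaged model is analytic on it. So $\delta$ annihilates the logit differences for all $p\in\mathcal P_+$.

**Step 4: the final state.** After the first attention sublayer, token $c\in\{a,b\}$ has the state
$$\xi_c=e_c+\sum_iO_i\mathbf n_{ci}/D_{ci}.$$
Since $p_a=p_b=0$, the background states do not depend on $\xi_a,\xi_b$. By (b), they are analytic near the closure of $\mathcal P$. The final state is therefore $x_c=\xi_c+F_c(\xi_c,\theta,p)$, with $F_c$ as in Lemma A.1.

Suppose that $\nu(\xi_c)\to u\in\mathbb S$ and $p\to p^*\in\mathcal P$. That lemma gives
$$\delta x_c=(I+o(1))\,\delta\xi_c+\sum_l\delta\mathrm{MoE}_l^{T_l(c)}(u)+\Psi(u,p^*)+o(1).\tag{4}$$
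The term $\Psi$ comes from the later attention sublayers. It is the same for $c=a$ and $c=b$.

Since $\bar U\Gamma_{\rm out}$ is injective and $\delta(\bar U\Gamma_{\rm out}\nu(x_c))=0$, there is a matrix $M$, independent of $c$ and $p$, such that
$$\delta\nu(x_c)=M\nu(x_c).$$

Fix $u\in\mathbb S$. Since $d\le Hd_h$, we may shrink the open set so that $[O_1,\dots,O_H]$ has rank $d$. By (a), there is a segment $p(s)\in\mathcal P$, for small $s\ge0$, on which
$$D_{ci}=s,\qquad\sum_iO_i\mathbf n_{ci}=\eta u\qquad\text{for both }c\text{ and all }i,\tag{5}$$
with a fixed small $\eta>0$. As $s\downarrow0$ we have $\nu(x_c)\to u$, $\|x_c\|\asymp s^{-1}$ and $\delta x_c=O(s^{-2})$. Since
$$\|\nu(x)\|^2=d-\frac{d^2\varepsilon}{d\varepsilon+\|x\|^2},$$
we get $\delta\|\nu(x_c)\|^2=O(\|\delta x_c\|/\|x_c\|^3)\to0$. Thus $u^\top Mu=0$ on $\mathbb S$, and $M$ is skew-symmetric. As $\nu$ is a diffeomorphism that commutes with rotations, $\delta x_c=Mx_c$.

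An orthogonal matrix $G$ can be applied to all states by the change of parameters
$$e_y\mapsto Ge_y,\qquad O_i\mapsto GO_i,\qquad A\mapsto GA,\qquad Z\mapsto Z\Gamma G^\top\Gamma^{-1},$$
with $Z$ as in (I5). This preserves $\|e_a-e_b\|$. Subtracting the generator for $G=\exp(\eta M)$ from $\delta$, we may assume that $\delta x_c=0$ on $\mathcal P_+$. The output map plays no further role.

**Step 5: the first attention layer.** By (4), $\delta\xi_c$ now stays bounded as $\xi_c\to\infty$. On the other hand,
$$\delta\xi_c=\delta e_c+\sum_i\left[\frac{\delta(O_i\mathbf n_{ci})}{D_{ci}}-\frac{O_i\mathbf n_{ci}\,\delta D_{ci}}{D_{ci}^2}\right].$$
Approach a point of $\mathcal P$ where $D_{ci}=0$, the other denominators are positive, and $O_i\mathbf n_{ci}\ne0$. By (a), such points form a nonempty open subset of $\{D_{ci}=0,\ \sum_yp_y=1\}$. They therefore span the kernel of $D_{ci}$.

The double pole must vanish, so $\delta D_{ci}=\beta D_{ci}$ for a scalar $\beta$. Comparing coefficients of $p_y$ gives $\delta[\kappa_i(u_c,u_y)]=\beta\kappa_i(u_c,u_y)$ for all $y\in\mathcal B$. The $i$-th bracket becomes
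$$\frac1{D_{ci}}\sum_{y\in\mathcal B}p_y\,\kappa_i(u_c,u_y)\,\delta(O_iV_g\Gamma u_y).$$
The simple pole must vanish too. Hence $\delta(O_iV_g\Gamma u_y)$ is a vector $\zeta_i$ independent of $y$. It does not involve $c$, and
$$\delta\xi_c=\delta e_c+\sum_i\zeta_i.$$

**Step 6: the embeddings.** Apply (4) along the segment (5) to $c=a$ and $c=b$, and subtract. The terms $\Psi$ and $\zeta_i$ cancel, leaving
$$\delta e_a-\delta e_b+\sum_l\Big(\delta\mathrm{MoE}_l^{T_l(a)}(u)-\delta\mathrm{MoE}_l^{T_l(b)}(u)\Big)=0\qquad(u\in\mathbb S).$$
By Lemmas A.2 and A.3 we may set all neuron variables to zero. By (3) the sum vanishes. So $\delta e_a=\delta e_b$, and $\delta\|e_a-e_b\|^2=0$. ∎

**Corollary B.2.** *Every conservation law on an open set satisfies $\nabla_{e_1}h=\dots=\nabla_{e_N}h$.*

*Proof.* Let $\mathbf 1_a$ be the standard basis of $\mathbb R^N$. By Proposition B.1 and continuity, $h$ is annihilated by the linear vector fields $\dot E=GE$ with
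$$G=(\mathbf 1_a-\mathbf 1_b)(\mathbf 1_a-\mathbf 1_b)^\top.$$
These matrices span the symmetric operators on the zero-sum subspace of $\mathbb R^N$, and their commutators span the skew ones. Taking brackets gives $\langle\nabla_Eh,G\bar E\rangle=0$ for every operator $G$ on that subspace. Where $\bar E$ has rank $d$, the matrices $G\bar E$ are all matrices whose rows sum to zero. The claim follows at those points, and everywhere by continuity. ∎

## Appendix C. From Depth to Width

Write $\theta=(E,\theta')$. Let $\mathcal A$ be the algebra of block-diagonal matrices that act on each rotary plane as a multiple of a rotation. Since $R$ has $d_h$ distinct nonzero eigenvalues, $\mathcal A$ is both the span of $R,\dots,R^{d_h}$ and the commutant of $R$.

Put $P_{\rm out}=\bar U\Gamma_{\rm out}$ in the untied case and $P_{\rm out}=\Gamma_{\rm out}$ in the tied case.

**Proposition C.1.** *Let $h$ be a conservation law on $\Omega_1\times\Omega_2$, where $\Omega_1$ is a convex open set of embedding matrices. Then $h$ does not depend on $E$. At almost every $\theta$, the direction $\delta=\nabla h(\theta)$ satisfies $\delta P_{\rm out}=0$ and, for every head,*
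$$\delta(O_iV_g\Gamma)=0,\qquad\delta\langle X\mathbf q_i(u),\mathbf k_g(v)\rangle=0\quad(X\in\mathcal A,\ u,v\in\mathbb S).\tag{6}$$
*Moreover, let $(l,T)\in\mathcal T(E',\theta')$ for some $E'\in\Omega_1$. Every expert in $T$, and every shared expert, satisfies*
$$\delta(B\Gamma)=0,\qquad\delta(A_{:,r}C_{r,:}\Gamma)=0\quad\text{for all }r.\tag{7}$$
*The vectors $\delta(W_j\Gamma)$ for $j\in T$ are equal under softmax gating and zero under sigmoid gating.*

*Proof.* **Step 1: the output map.** By Corollary B.2 and convexity, $h$ and $\nabla h$ depend on $E$ only through $\sum_ae_a$. Fix a generic $\theta$, and let $\zeta$ be the common value of the vectors $\delta e_a$.

Take the string $(1,\dots,t)$ with $t=d_h+1<N$. Vary $e_1,\dots,e_t$ in a small open set, and adjust $e_N$ to keep the sum fixed. Neither $\delta$ nor the routing changes. If $x$ is the final state at position $t$, then
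$$(\delta P_{\rm out})\,\nu(x)+P_{\rm out}\,\delta\nu(x)=0.\tag{8}$$
In the tied case we have used $\delta\bar E=0$ and cancelled the injective matrix $\bar E$.

By analyticity, (8) holds in the frozen model for all $e_1,\dots,e_t\in\mathbb R^d$. Put $e_s=\rho u_s$ with $u_s\in\mathbb S$, and let $\rho\to\infty$. By Lemma A.1, $\delta x$ stays bounded, so $\delta\nu(x)\to0$. Hence $\delta P_{\rm out}=0$. Since $P_{\rm out}$ is injective, (8) now gives $\delta x=0$ identically. The same limit yields
$$\zeta+\sum_l\delta\mathrm{Att}_l(u_1,\dots,u_t)+\sum_l\delta\mathrm{MoE}_l^{T_l}(u_t)=0\quad\text{on }\mathbb S^t.\tag{9}$$

**Step 2: attention.** Treat the exponentials in (9) as independent variables. Set all neuron variables to zero. Set all attention variables to zero except the variable $y$ of one head $i$ and one offset $s$. Write
$$u=u_t,\quad v=u_{t-s},\quad P_i=O_iV_g\Gamma,\quad \alpha=\frac y{1+y},\quad f=f_{i,s}(u,v)-f_{i,0}(u,u).$$
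Then (9) reads
$$\zeta+\sum_{\text{all heads }i'}(\delta P_{i'})u+\alpha\,(\delta P_i)(v-u)+\alpha(1-\alpha)\,(\delta f)\,P_i(v-u)=0.$$
This is a polynomial identity in $\alpha$. As $P_i\ne0$, its quadratic coefficient gives $\delta f=0$. Its linear coefficient gives $\delta P_i=0$. This holds for every head, so the constant term gives $\zeta=0$.

The part of $\delta f$ that is odd in $v$ is $\delta f_{i,s}(u,v)$, which therefore vanishes. Taking $s=1,\dots,d_h$ proves (6). Since $\zeta=0$ at almost every $\theta$, the function $h$ does not depend on $E$.

**Step 3: experts.** Take any string that is regular at $(E',\theta')$, and let $T_l$ be the sets selected at its last position. Every pair in $\mathcal T(E',\theta')$ arises in this way, by passing to a prefix.

The direction $\delta$ is the same for all embeddings near $E'$. Since $\delta P_{\rm out}=0$, we get $\delta x=0$ there, and hence for all embeddings in the frozen model. Put $e_a=\rho u$ for every $a$ and let $\rho\to\infty$. By Lemma A.1 and (6),
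$$\sum_l\delta\mathrm{MoE}_l^{T_l}(u)=0\quad\text{on }\mathbb S.$$

Set all neuron variables to zero except that of one neuron $r$ in a selected or shared expert $j$. Put $z=B_{r,:}\Gamma u$ and $G=A_{:,r}C_{r,:}\Gamma$, with $\pi_j=1$ for a shared expert. By (3),
$$\delta(\pi_jGu)\,z\sigma+\pi_jGu\,(\delta z)\big(\sigma+z\sigma(1-\sigma)\big)=0,$$
where $\sigma$ is an independent variable. The coefficient of $\sigma^2$ gives $\delta z=0$. The coefficient of $\sigma$ then gives
$$(\delta G)u+(\delta\log\pi_j)\,Gu=0.\tag{10}$$
This proves (7) for a shared expert.

**Step 4: routers.** Let $y_j=\exp(W_j\Gamma u)$ be the router variables. Put $\lambda_j=1$ for softmax gating and $\lambda_j=1/(1+y_j)$ for sigmoid gating. Then
$$\delta\log\pi_j=\lambda_j\,\delta(W_j\Gamma)u-\sum_{j'\in T}\pi_{j'}\lambda_{j'}\,\delta(W_{j'}\Gamma)u.$$
In (10), set $y_{j'}=0$ for all $j'\ne j$. Then $\pi_j=1$ and $\delta\log\pi_j=0$, so $\delta G=0$. This completes (7).

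Now (10) shows that $\delta\log\pi_j=0$ for all $j\in T$. Hence
$$\lambda_j\,\delta(W_j\Gamma)u=\lambda_{j'}\,\delta(W_{j'}\Gamma)u\qquad(j,j'\in T).$$
For softmax gating this is the stated equality. For sigmoid gating, $\lambda_j$ and $\lambda_{j'}$ vary independently when $j\neq j'$. Since $k\ge2$, both sides vanish. ∎

## Appendix D. Proofs of the Main Results

### D.1. The Listed Functions Are Independent Laws

The gradient of each member of $\mu$ generates a transformation that preserves the routing and all logit differences.

- For (I1), it is $V_g\mapsto e^{\eta X}V_g$, $O_i\mapsto O_ie^{-\eta X}$ with $X$ symmetric.
- For (I2), it rescales keys and queries inversely in one rotary plane.
- For (I3), it rescales $A_{:,r}$ and $C_{r,:}$ inversely.
- For (I5) and the quadratic part of (I6), it rescales a gain entry and the columns that read it inversely.
- For (I4) and the linear part of (I6), it adds a common vector to all rows.

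So these functions are laws.

On an open set where $\mathcal T$ is constant, the additional members of the local list are laws too. Unused experts receive zero gradient. Each selected set lies in one component of the co-selection graph, so a common shift of the router rows in a component leaves every frozen softmax gate unchanged.

Call $\theta$ *nonsingular* if all entries of the gains $\Gamma$ are nonzero (including $\Gamma_{\rm out}$ in the untied case), each stacked matrix $(O_i)_{i\in g}$ has rank $d_h$, and all $K_g^{(m)}$, $\gamma_K^{(m)}$ and $A_{:,r}$ are nonzero. Nonsingular points form an open set of full measure.

At a nonsingular point, the gradients of either list are independent. In a vanishing combination, the $\Gamma$-components eliminate the gain laws. The components along $O_i$, along $K_g$ or $\gamma_K$, and along $A$ then eliminate (I1)–(I3). The remaining linear functions involve disjoint sets of parameters.

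### D.2. Solving the Constraints

**Lemma D.1.** *Let $h$ be a global law, or a law on an open set where $\mathcal T$ is constant. At every nonsingular point, $\nabla h$ lies in the span of the gradients of $\mu$, or of the local list, respectively.*

*Proof.* By continuity it suffices to treat almost every $\theta$. In the local case, apply Proposition C.1 on a product neighborhood of $\theta$.

In the global case, apply it on all of $\Theta$. Every pair $(l,T)$ then occurs. Indeed, $W\Gamma$ has rank $n$, so some $u\in\mathbb S$ selects $T$ in layer $l$ and gives no ties in any layer. For large $\rho$, the one-token string with embedding $\rho u$ is regular and selects $T$ in layer $l$.

**Step 1: linear algebra.** Put $\delta=\nabla h(\theta)$. Subtract gradients of the gain laws so that $\delta\Gamma=0$ in every sublayer and at the output. In the tied case $\delta\Gamma_{\rm out}=0$ already. This subtraction preserves the conclusions of Proposition C.1.

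Those conclusions now say that the components of $\delta$ along $U$, the routers and the experts form a combination of gradients of the list. It remains to treat attention.

Since $O_i$ is injective and $V_g$ is surjective, (6) gives
$$\delta V_g=X_gV_g,\qquad\delta O_i=-O_iX_g$$
for some matrix $X_g$. The vectors $\mathbf q_i(u)$ span $\mathbb R^{d_h}$, and so do the vectors $\mathbf k_g(v)$. So (6) with $X=I$ gives in the same way
$$\delta\mathbf k_g=Y_g\mathbf k_g,\qquad\delta\mathbf q_i=-Y_g^\top\mathbf q_i.$$
Taking $X=R$ shows that $Y_g^\top$ commutes with $R$. Hence $Y_g\in\mathcal A$. In a plain layer we obtain $\delta K_g=Y_gK_g$ and $\delta Q_i=-Y_g^\top Q_i$.

**Step 2: QK-normalized layers.** Put $z=K_g\Gamma v$ and $Y'=\Gamma_K^{-1}(Y_g\Gamma_K-\delta\Gamma_K)$. Then $\delta\nu(z)=Y'\nu(z)$, that is,
$$\delta z-Y'z=\beta(v)\,z,\qquad\beta(v)=\frac{\langle z,\delta z\rangle}{d_h\varepsilon+\|z\|^2}\qquad(v\in\mathbb S).$$
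The left side is linear in $v$ and is everywhere a multiple of $z$. The map $v\mapsto z$ has rank at least two, so the two linear maps are proportional. Thus $\beta$ is constant where $z\ne0$.

Since $d_h<d$, the vector $z$ vanishes somewhere on $\mathbb S$, and continuity gives $\beta=0$. Hence $\delta K_g=Y'K_g$ and $Y'$ is skew-symmetric.

On one rotary plane, write $Y_g=\begin{pmatrix}a&-b\\b&a\end{pmatrix}$ and $\Gamma_K=\operatorname{diag}(\gamma_1,\gamma_2)$. The off-diagonal entries of $Y'$ are $-b\gamma_2/\gamma_1$ and $b\gamma_1/\gamma_2$. As $\gamma_1^2\ne\gamma_2^2$, skew-symmetry forces $b=0$, and then $Y'=0$.

So $Y_g$ is scalar on each plane, $\delta K_g=0$ and $\delta\Gamma_K=Y_g\Gamma_K$. Likewise $\delta Q_i=0$ and $\delta\Gamma_Q=-Y_g\Gamma_Q$. This is a combination of gradients of (I2).

**Step 3: removing the rotations.** The symmetric parts of $X_g$ and $Y_g$ give gradients of (I1) and (I2). We have shown that $\nabla h(\theta)$ is a combination of gradients of the list plus $\Xi\theta$, where
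$$\Xi:(V_g,O_i,K_g,Q_i)\mapsto(X_gV_g,\,-O_iX_g,\,Y_gK_g,\,Y_gQ_i).$$
Here $X_g$ and $Y_g$ are now skew, $Y_g=0$ in QK-normalized layers, and $\Xi$ is zero on the other parameters. Thus $\Xi$ is a skew-symmetric operator on $\Theta$. We hold it fixed.

Consider the polynomials
$$\varphi=\langle y,O_iV_g\Gamma y'\rangle\qquad\text{and, in plain layers,}\qquad\varphi=\langle Q_i\Gamma y,K_g\Gamma y'\rangle,$$
with $y,y'\in\mathbb R^d$. By (6) and continuity, $\nabla\varphi$ annihilates $h$. It also annihilates every member of the list, and $\langle\nabla\varphi,\Xi\theta\rangle$ vanishes identically in $\theta$. Differentiating this last identity gives
$$\langle\nabla^2\varphi\,\xi,\Xi\theta\rangle=-\langle\nabla\varphi,\Xi\xi\rangle\qquad(\xi\in\Theta).$$
For two such polynomials, the bracket of their gradients annihilates $h$ and the list. Therefore
$$0=\langle\nabla^2\varphi_2\nabla\varphi_1-\nabla^2\varphi_1\nabla\varphi_2,\ \Xi\theta\rangle=2\langle\nabla\varphi_1,\Xi\nabla\varphi_2\rangle.\tag{11}$$

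For the first kind of polynomial, choose $y\ne0$ with $O_i^\top y=0$ at $\theta$. This is possible because $d_h<d$. The gradient then has only the $O_i$-component $yv^\top$, where $v=V_g\Gamma y'$ is arbitrary. So (11) gives $X_g=0$.

For the second kind, choose $y\ne0$ with $Q_i\Gamma y=0$. The gradient has the $Q_i$-component $v(\Gamma y)^\top$, where $v=K_g\Gamma y'$ is arbitrary. Its only other component is along $\Gamma$, where $\Xi$ vanishes. So (11) gives $Y_g=0$. Hence $\Xi=0$. ∎

### D.3. Proof of Theorem 4.1

Suppose that $h$ is constant on the components of the level sets. Then $\nabla h$ lies in the span of the gradients of $\mu$ at every nonsingular point. By Section D.1 and continuity, $h$ satisfies (1).

Conversely, let $h$ be a law. The nonsingular part of a level set is a semialgebraic manifold, so it has finitely many components. By Lemma D.1, $h$ is constant on each of them. We show that this part is dense in the level set. Then $h$ takes finitely many values on the whole level set, and by continuity it is constant on each component.

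Starting from any $\theta$, make the following arbitrarily small changes.

1. Replace $V_g$ by $(1+\eta)V_g+\eta V'$, where $V'$ maps $\ker V_g$ onto $(\operatorname{im}V_g)^\perp$ and vanishes on $(\ker V_g)^\perp$. No column norm decreases, and $V_gV_g^\top$ increases by a positive definite matrix $\Delta$. In a polar decomposition of the stacked matrix $(O_i)_{i\in g}$, replace the positive semidefinite factor $P$ by $(P^2+\Delta)^{1/2}$. This restores (I1).
2. Strictly increase the absolute value of every entry of $Q_i,K_g,\gamma_Q,\gamma_K,A,B,C$. Choose the amounts so that the two terms of each function in (I2) and (I3) grow equally.
3. In the untied case, strictly increase the norm of every column of $U$ while keeping its sum.
4. Every sum of squared column norms in (I5) and (I6) has now strictly increased. Restore these functions by increasing the absolute values of the gains.

The resulting point is nonsingular and lies on the same level set. ∎

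### D.4. Proofs of Theorem 4.4 and Corollary 4.5

A pair in $\mathcal T(\theta)$ also belongs to $\mathcal T$ at all nearby points, because its witnessing string stays regular with the same routing. As $\mathcal T$ takes finitely many values, it is locally constant on an open dense set.

Near a nonsingular point of that set, the local list is a submersion and consists of laws. Choose a neighborhood in which its level sets are connected. Lemma D.1 then gives Theorem 4.4.

For the corollary, let $r(\theta)$ be the dimension of the span at $\theta$ of the fields $\nabla\ell_w$, with $w$ regular at $\theta$, and of their iterated brackets. This function is lower semicontinuous and takes finitely many values. So it too is locally constant on an open dense set.

Near a point of both open dense sets, finitely many texts attain the dimension $r$. Their brackets define an involutive distribution of constant rank. Since $r$ is locally constant, this distribution contains the gradient of every regular text. The Frobenius theorem therefore gives $D-r$ independent local laws.

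By Theorem 4.4, $D-r$ is at most the length of the local list. It is at least that length because the distribution annihilates the list. So the distribution is the tangent bundle of the level sets.

Finally, consider smooth vector fields whose brackets span the tangent spaces of a connected manifold. By the Rashevskii–Chow theorem, any two points are joined by a concatenation of their flows. By Krener's theorem, the points reachable from a given point with positive times have nonempty interior (Agrachev and Sachkov, 2004, Chapters 5 and 8). Applying both theorems to the fields $-\nabla\ell_w$ on the level sets gives the remaining assertions. ∎
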